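# The Price of Explicit Communication in Two-Rate Data Gathering Trees With Power-Law Link Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much more it costs to gather correlated data by explicit communication along a tree than by Slepian–Wolf coding. We use the two-rate model of Cristescu, Beferull-Lozano, Vetterli, and Wattenhofer, in which leaves code at rate $R$ and relays at rate $r<R$. We assume that any two nodes can be linked, with weight equal to the $\nu$th power of their distance. The *price* of explicit communication is the relative excess of the optimal tree over shortest path routing at rate $r$. For every metric and every $\nu\ge1$, we prove that it lies between $t$ and $O(t^{1/(1+\nu)}+t)$, where $t$ is a parameter computed from the rates, the minimum spanning tree, and the shortest path tree. Both bounds are tight in the plane. The proof gives a polynomial time algorithm for a single tree that is optimal up to a factor depending only on $\nu$, for all correlations at once. We also find the order of the price for Poisson networks in a cube with a central sink. In the plane, with fixed correlation and about $N$ sensors, this order is $N^{-\nu/4}$ for $\nu<1$ and $N^{-1/4}$ for $\nu>1$, but $N^{-2/5}$ for $\nu=1$.

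**Index Terms**—Approximation algorithms, correlated data gathering, random networks, routing tree, scaling laws, Slepian–Wolf coding.

## I. INTRODUCTION

### A. The Price of Explicit Communication

Suppose that sensors with correlated readings must report to a sink. With Slepian–Wolf coding [18], they can compress without hearing each other and then use shortest paths, but they need global knowledge and complex codes. With explicit communication, the sensors form a tree, and each one compresses its reading against the data that it relays. The codes are then simple, but the leaves have no side information.

Cristescu, Beferull-Lozano, Vetterli, and Wattenhofer [7] studied the second approach in a model with one rate for leaves and a lower rate for relays. They proved that finding the best tree is NP-hard. The difficulty is that a tree with few leaves tends to have long paths. Their heuristics balance the two effects by combining a shortest path tree (SPT) with traveling salesman paths.

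This leaves a question for the designer who must choose between the two approaches. When does the *best* tree come close to the Slepian–Wolf cost, and how close does it come? We answer this question for link weights that are a power of distance, the usual model of transmission energy. The simulations in [7] use the second power.

### B. Related Work

In [6], the two coding approaches are compared in dense networks, and the ratio of their costs is related to the correlation structure. Our interest is in the gap that remains after optimizing over all trees.

Several works allow richer protocols than the trees of [7]. In [17], sensors may encode the data of other sensors. In [15], practical schemes are compared with an information-theoretic lower bound. In [14], the tree used for compression is separated from the routes, and the unicast problem with uniform entropies becomes polynomially solvable. These results do not bound the cost of a single gathering tree.

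The algorithm of [7, Sec. V] uses shallow light trees [2], [12], and is stated to have a constant approximation ratio. Its analysis concerns a different protocol, in which raw data cross each link once, away from the sink. The resulting objective is of cost-distance type, for which see [16]. Section III-A shows that a shallow light tree can be arbitrarily poor for the leaf-based objective.

When the weights satisfy the triangle inequality, the problem is close to cumulative vehicle routing. Constant factors for that problem follow from tour partitioning [10], [9], [19], and we claim no new technique for the case $\nu=1$ of Theorem 1. For higher powers of distance, good single tours are known [1], [3], and we use them. The notion of regret, and the reduced weights that measure it, come from vehicle routing [8].

For random points, shortest paths under power weights were studied in [11], and the latency of a single tour in [5]. The parabolic scaling of nearly straight paths, which underlies our result for $\nu=1$, appears for a single path in [4].

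### C. Main Contributions

We first bound the price for arbitrary placements in terms of one parameter $t$. For fixed $\nu$, the price tends to zero along a sequence of networks if and only if $t$ does. We determine the worst-case exponent of this convergence, which is $1/(1+\nu)$ for $\nu\ge1$. To our knowledge, the underlying algorithm is the first for the objective of [7] with $\nu>1$ whose approximation ratio is independent of both network size and correlation.

We then determine the order of the price for Poisson networks in every fixed dimension $D\ge2$. We also count the *deep* leaves of an optimal tree, those whose depth is at least a constant times the typical shortest path weight. For about $N$ sensors in a square, a central sink, and fixed $0<r<R$, the orders in probability are as follows.

| Power of distance | Price | Deep leaves of an optimal tree |
|---|---|---|
| $0<\nu<1$ | $N^{-\nu/4}$ | $N^{1-\nu/4}$ |
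| $\nu=1$ | $N^{-2/5}$ | $N^{3/5}$ |
| $\nu>1$ | $N^{-1/4}$ | $N^{3/4}$ |

The exponents have equal limits on the two sides of $\nu=1$ and different values at that point.

### D. Outline of the Paper

Section II defines the price. Section III gives the algorithm and the general bounds, and Section IV shows that they are tight. Section V treats random networks, and Section VI concludes.

## II. PROBLEM FORMULATION

A set $V$ of $N$ sensors and a sink $S$ lie in a metric space with distance $|uv|$. Every pair of nodes is a possible link, of weight $w(u,v)=|uv|^\nu$. For $\nu<1$, $w$ is itself a metric, so upper bounds for general metrics with $\nu=1$ apply to it.

Let $d(u,v)$ be the weight of a shortest path, and write $d(v)=d(S,v)$. Let $c_{SPT}=\sum_{v\in V}d(v)$, and let $c_{MST}$ be the weight of a minimum spanning tree (MST) of all nodes.

Trees are rooted at $S$. The *depth* $d_T(v)$ is the weight of the path from $S$ to $v$ in $T$. Let $\Lambda(T)$ be the sum of the depths of the leaves. For rates $0<r<R$, the cost defined in [7, Sec. III] is

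$$c_T=r\sum_{v\in V}d_T(v)+(R-r)\Lambda(T).\tag{1}$$

Its minimum over spanning trees is $c_{opt}$. The correlation coefficient is $\rho=1-r/R$, and we put $\kappa=(R-r)/r=\rho/(1-\rho)$.

The *regret* of $v$ is $d_T(v)-d(v)$, and $\mathrm{Reg}(T)$ is the sum of all regrets. A link from a parent $u$ to a child $v$ has *reduced weight*

$$\bar w(u,v)=w(u,v)+d(u)-d(v)\ge0.$$

The regret of a sensor is the sum of the reduced weights on its root path.

*Definition 1:* The *price of explicit communication* $\Pi$ and the parameter $t$ are

$$\Pi=\frac{c_{opt}}{r\,c_{SPT}}-1=\min_T\frac{\mathrm{Reg}(T)+\kappa\Lambda(T)}{c_{SPT}},\qquad t=\frac{\kappa\,c_{MST}}{c_{SPT}}.\tag{2}$$

*Lemma 1 (Lower Bound):* We have $c_{opt}\ge r\,c_{SPT}+(R-r)c_{MST}$, that is, $\Pi\ge t$.

*Proof:* Each link of $T$ lies on the root path of a leaf, so $\Lambda(T)\ge c_{MST}$. Regrets are nonnegative. ∎

An optimal Slepian–Wolf scheme uses shortest paths and conditions each source on those closer to the sink [6]. Here its cost is $c_{SW}=r\,c_{SPT}+(R-r)\min_v d(v)$. Outside the degenerate case $\min_vd(v)>c_{MST}/2$, Lemma 1 gives

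$$\frac{\Pi}{2}\le\frac{c_{opt}-c_{SW}}{r\,c_{SPT}}\le\Pi.$$

Thus $\Pi$ measures the gap between the two approaches.

Below, $c$ and $C$ are positive constants that may change between occurrences, and $f\asymp g$ means $cg\le f\le Cg$. In Sections III and IV and Appendix A, they depend only on $\nu$.

## III. APPROXIMATION ALGORITHM

In this section, $\nu\ge1$.

### A. Tradeoff Between Shortest Paths and Chains

A tree can be both an MST and an SPT and still be poor for (1). Take $\nu=2$, $S=(0,0)$, and sensors at $(i,0)$ for $1\le i\le2m$ and at $(2j,1)$ for $1\le j\le m$. The comb formed by the unit links is both an MST and an SPT, and has $\Lambda\asymp m^2$. A path that visits the sensors from left to right has $\Lambda\asymp m$. As $\rho\to1$, the comb loses a factor of order $m$.

It is therefore natural to cut a tour into chains and join each chain to the sink by a shortest path. However, these paths use other sensors as relays. A sensor has only one parent, so the chains must skip those relays. By the triangle inequality and convexity,

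$$w(x_0,x_j)\le j^{\nu-1}\sum_{i=1}^jw(x_{i-1},x_i),\tag{3}$$

and the factor $j^{\nu-1}$ is attained on a line. Long skips can thus be expensive.

Our remedy is to make the shortest paths release a fraction $p$ of their relays to the chains. The paths lose a factor $1+O(p)$, and the chains skip only about $1/p$ sensors at a time.

### B. Backbone and Chain Tree

The construction takes the following inputs: an ordering $v_1,\dots,v_N$ of the sensors, numbers $\lambda_i\ge w(v_{i-1},v_i)$ for $i\ge2$, a parameter $\eta\in(0,1/2]$, and a set $Z\subseteq V$ of *released* sensors.

**Algorithm 1** *Backbone and chain tree:*

- Compute an SPT $T_0$.
- Cut the ordering into consecutive *blocks*. A block that begins with $v_i$, called its *head*, ends at the largest $j\ge i$ with $\lambda_{i+1}+\dots+\lambda_j\le\eta\,d(v_i)$.
- Let the *backbone* $B$ consist of $S$, the heads, and all $T_0$-ancestors of heads that are not in $Z$. The parent of a sensor in $B$ is its nearest proper $T_0$-ancestor in $B$.
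- **For each** block, join its sensors outside $B$, in order, into a *chain* that hangs from the head.

*Lemma 2:* The output is a spanning tree with the following properties.

(a) Each block contains at most one leaf, which is its head or the end of its chain.

(b) If $v$ is in the block with head $a$, then $|d(v)-d(a)|\le\eta\,d(a)$. In particular, $d(a)\le2d(v)$.

(c) $\sum_{\text{heads }a}d(a)\le\eta^{-1}\sum_i\lambda_i+c_{MST}$.

*Proof:* Parent pointers lead from each chain to its head, and then along $T_0$-ancestors to $S$. So the output is a spanning tree. A backbone sensor that is not a head has a head among its descendants, which gives (a). Part (b) follows from $d(a,v)\le\eta\,d(a)$.

If $v_i$ and $v_{j+1}$ are consecutive heads, then $\eta\,d(v_i)<\lambda_{i+1}+\dots+\lambda_{j+1}$. These index ranges are disjoint. The last head $a$ has $d(a)\le c_{MST}$. This proves (c). ∎

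*Theorem 1 (Regret Versus Leaves):* For every metric, every $\nu\ge1$, and every $p\in(0,1/2]$, a deterministic polynomial time algorithm finds a spanning tree with

$$\mathrm{Reg}(T)\le Cp\,c_{SPT},\qquad\Lambda(T)\le Cp^{-\nu}c_{MST}.$$

*Proof:* A Hamiltonian cycle of weight at most $2\cdot3^{\nu-1}c_{MST}$ can be found in polynomial time [1], [3, Sec. 2]. Each of its links replaces at most three MST links, and each MST link is used twice. Delete $S$ from this cycle to obtain the ordering. Put $\lambda_i=w(v_{i-1},v_i)$ and $\eta=p^\nu$.

We first place each sensor in $Z$ independently with probability $p$. The blocks do not depend on $Z$.

*Backbone.* Let $S=x_0,\dots,x_m=x$ be the $T_0$-path to any sensor $x$. For its $i$th link, let $G_i$ and $G_i'$ be the lengths of the initial runs of members of $Z$ in the lists $(x_{i-1},\dots,x_1)$ and $(x_i,\dots,x_{m-1})$. Put $J_i=1+G_i+G_i'$ and

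$$A(x)=\sum_{i=1}^m\big(J_i^{\nu-1}-1\big)\,w(x_{i-1},x_i)\ge0.$$

The backbone skips only members of $Z$. Hence (3) gives $d_T(x)\le d(x)+A(x)$ whenever $x\in B$. Since $\Pr(J_i=j+1)\le(j+1)p^j$,

$$\mathbb E A(x)\le d(x)\sum_{j\ge1}(j+1)^\nu p^j\le Cp\,d(x).\tag{4}$$

*Chains.* Consider a block $a=v_i,\dots,v_j$. For $i<l\le j$, let $J_l'$ be one plus the lengths of the initial runs of *nonmembers* of $Z$ in $(v_{l-1},\dots,v_{i+1})$ and $(v_l,\dots,v_j)$. The chain skips only backbone sensors that are not heads, and these are outside $Z$. By (3), its weight, including the link to $a$, is at most

$$Y(a)=\sum_{l=i+1}^j(J_l')^{\nu-1}\lambda_l.$$

Each of the two runs has length at least $k$ with probability at most $e^{-pk}$. Therefore $\mathbb E[(J_l')^{\nu-1}]\le Cp^{1-\nu}$, and

$$\mathbb EY(a)\le Cp^{1-\nu}\eta\,d(a)=Cp\,d(a).\tag{5}$$

*Total cost.* Write $a_v$ for the head of the block of $v$. By Lemma 2(a) and (b), $\mathrm{Reg}(T)\le F_1$ and $\Lambda(T)\le F_2$, where

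$$F_1=\sum_{v\in V}\big[A(v)+A(a_v)+Y(a_v)+\eta\,d(a_v)\big],\qquad F_2=\sum_{\text{heads }a}\big[d(a)+A(a)+Y(a)\big].$$

From (4), (5), $\eta\le p$, and Lemma 2(b) and (c), we get $\mathbb EF_1\le Cp\,c_{SPT}$ and $\mathbb EF_2\le Cp^{-\nu}c_{MST}$.

Finally, apply the method of conditional expectations to

$$\frac{F_1}{p\,c_{SPT}}+\frac{p^\nu F_2}{c_{MST}}.$$

After some memberships in $Z$ have been fixed, each $J_i$ and $J_l'$ is still one plus two independent run lengths with explicit distributions. The conditional expectations are thus computable in polynomial time. We obtain a set $Z$ for which the sum is at most $C$. Both terms are nonnegative, so both bounds follow. ∎

### C. Bounds on the Price

*Theorem 2 (Arbitrary Networks):* For every metric, every $\nu\ge1$, and every $\rho\in(0,1)$,

$$t\le\Pi\le C\big(t^{1/(1+\nu)}+t\big).$$

A tree that meets the upper bound can be found in polynomial time. Moreover, the tree of Theorem 1 with $p=1/2$ satisfies $c_T\le Cc_{opt}$ for all $\rho$ simultaneously.

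*Proof:* Theorem 1 and (2) give $\Pi\le C(p+p^{-\nu}t)$. Choose $p=\min\{1/2,\,t^{1/(1+\nu)}\}$. With $p=1/2$, the tree does not depend on the rates, and it costs at most $C(r\,c_{SPT}+(R-r)c_{MST})$. Lemma 1 gives the remaining claims. ∎

Some assumption on the weights is necessary. Join one sensor to the sink with weight $1$ and to all other sensors with weight $1/N$, and forbid all other links. For fixed $\kappa$, we then have $t\to0$ but $\Pi\to\kappa$ as $N\to\infty$.

## IV. TIGHTNESS OF THE BOUNDS

For $\nu\ge1$ and sensors on a ray from the sink, $\Pi=t$. To prove larger lower bounds, we look for many sensors that cannot share a root path without accumulating regret.

*Lemma 3 (Counting Leaves):* Let $T$ be a spanning tree, and let $U\subseteq V$ satisfy $d(v)\ge\Delta_0$ for all $v\in U$. Let $k\ge1$ be an integer and $g>0$. Suppose that each member of $U$ with at least $k$ proper ancestors in $U$ has regret at least $g$. If $L$ is the number of leaves of depth at least $\Delta_0$, then

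$$kL+\frac{\mathrm{Reg}(T)}{g}\ge|U|,\qquad\mathrm{Reg}(T)+\kappa\Lambda(T)\ge|U|\min\Big\{g,\frac{\kappa\Delta_0}{k}\Big\}.$$

*Proof:* At most $\mathrm{Reg}(T)/g$ members of $U$ have $k$ or more proper ancestors in $U$. Each remaining member lies on the root path of one of the $L$ leaves, and each such path contains at most $k$ of them. This is the first inequality. The second follows from it and $\Lambda(T)\ge\Delta_0L$. ∎

*Theorem 3 (Worst Case):* For every $\nu\ge1$ and $\rho\in[1/2,1)$, there are networks in the Euclidean plane with arbitrarily small $t$ and $\Pi\ge c\,t^{1/(1+\nu)}$.

*Proof:* See Appendix A.

It follows that the factor $p^{-\nu}$ in Theorem 1 cannot be replaced by a smaller power of $1/p$.

## V. RANDOM NETWORKS

### A. Scaling Law

Let the sensors form a Poisson process of unit intensity in $[-n,n]^D$, with $n$ an integer and $S$ at the origin. Distances are Euclidean. The price is invariant under scaling, so this also describes a dense network in a fixed cube. Put

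$$\Delta=n^{\min\{\nu,1\}},\qquad\tau=\frac{\kappa}{\Delta},\qquad\alpha=\begin{cases}1/2,&\nu\ne1,\\ 2D/(3D-1),&\nu=1,\end{cases}\qquad K=\kappa\tau^{-\alpha}.$$

Here $\Delta$ is the order of a typical shortest path weight, and $K$ will be the number of sensors per deep leaf. In this section and Appendix B, constants depend only on $D$, $\nu$, and a failure probability $\epsilon$.

*Theorem 4 (Random Networks):* Fix $D\ge2$, $\nu>0$, and $\epsilon>0$. There are $n_0$ and $c_0>0$ such that, for each $n\ge n_0$ and each $\kappa\ge1/\Delta$, the following hold with probability at least $1-\epsilon$.

(a) $t\asymp\tau$ and $\Pi\asymp\max\{\tau^\alpha,\tau\}$.

(b) If $\tau\le1$, then in every optimal tree the number of leaves of depth at least $c_0\Delta$ is $\asymp n^D/K$.

The proof occupies the rest of this section. Note that $\kappa\ge1/\Delta$ implies $K=\kappa^{1-\alpha}\Delta^\alpha\ge1$.

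### B. Isolated Sensors

For $\nu\neq1$, a positive fraction of the sensors are useless as relays. This one fact drives both the upper and the lower bound.

Divide the cube into unit cells, and fix $\sigma\in(0,1/16]$. A cell with center $z$ is *good* if:

- the open ball of radius $1/4$ about $z$ contains exactly one sensor $v$, and $|v-z|\le\sigma$;
- every point on the boundary sphere of this ball has a sensor within distance $\sigma$.

We then call $v$ *isolated*. Cells are good independently, with a common positive probability. Every other node is at distance at least $1/8$ from an isolated sensor.

*Lemma 4:* Let $\nu\ne1$, and let $\sigma$ be small enough in terms of $\nu$. For every isolated sensor $v$ and all nodes $u,y\ne v$,

$$w(u,v)+w(v,y)\ge d(u,y)+c,\qquad\text{and hence}\qquad\bar w(u,v)+\bar w(v,y)\ge c.$$

In particular, $v$ is a leaf of every SPT.

*Proof:* For $\nu<1$, the function $a^\nu+b^\nu-(a+b)^\nu$ increases in each variable. We can therefore take $c=(2-2^\nu)8^{-\nu}$.

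Let $\nu>1$. Let $u^*$ be the point where the segment $zu$ meets the sphere, and let $u'$ be a sensor within $\sigma$ of $u^*$. Then

$$|u-u'|\le|u-z|-\tfrac14+\sigma\le|u-v|-\tfrac18,$$

so $w(u,u')\le w(u,v)-8^{-\nu}$. Define $y^*$ and $y'$ in the same way.

The sphere contains an arc from $u^*$ to $y^*$ of length less than $1$. Cut it into $\lceil1/\sigma\rceil$ equal pieces, and replace each division point by a sensor within $\sigma$. This shows that $d(u',y')\le\lceil1/\sigma\rceil(3\sigma)^\nu$, which is at most $8^{-\nu}$ for small $\sigma$. Adding the three bounds proves the first inequality with $c=8^{-\nu}$.

The second inequality follows from $d(y)-d(u)\le d(u,y)$. Links of an SPT have zero reduced weight, so $v$ has no child in an SPT. ∎

We fix such a $\sigma$, and take $\sigma=1/16$ when $\nu=1$.

*Lemma 5:* For large $n$, the following hold with probability at least $1-\epsilon$.

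(a) Every sensor with $|v|\ge n/2$ has $d(v)\ge c_0\Delta$, and at least $cn^D$ of these sensors are isolated.

(b) $c_{SPT}\asymp n^D\Delta$ and $c_{MST}\asymp n^D$.

(c) There are an ordering of the sensors and numbers $\lambda_j$, with $\sum_j\lambda_j\le Cn^D$, such that $w(v_i,v_j)\le\lambda_j$ whenever $i<j$ and none of $v_{i+1},\dots,v_{j-1}$ is isolated.

*Proof:* See Appendix B.

For $\nu=1$ and $\tau\le1$, we will use the length $h=\tau^{1/(3D-1)}\le1$. It satisfies

$$K=nh^{D-1},\qquad\tau^\alpha=h^{2D}.\tag{6}$$

### C. Upper Bound

*Lemma 6:* Let $1/\Delta\le\kappa\le\Delta$, and let $n$ be large. With probability at least $1-\epsilon$, some spanning tree satisfies $\mathrm{Reg}(T)+\kappa\Lambda(T)\le Cn^D\Delta\tau^\alpha$.

*Proof for $\nu\ne1$:* Run Algorithm 1 with the ordering and numbers of Lemma 5(c), with $Z=\emptyset$, and with $\eta=\sqrt\tau/2$. The backbone is a subtree of $T_0$, so its sensors have zero regret.

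A sensor skipped by a chain has a child in $T_0$. By Lemma 4, it is not isolated. Thus the chain link into $v_j$ weighs at most $\lambda_j$, and the chain below a head $a$ weighs at most $\eta\,d(a)$. Lemma 2 gives

$$\mathrm{Reg}(T)\le4\eta\,c_{SPT},\qquad\Lambda(T)\le2\Big(\eta^{-1}\sum_j\lambda_j+c_{MST}\Big).$$

By Lemma 5, $\mathrm{Reg}(T)+\kappa\Lambda(T)\le Cn^D(\eta\Delta+\kappa/\eta)\le Cn^D\Delta\sqrt\tau$.

*Proof for $\nu=1$:* Now $d(v)=|v|$, so a long link has small reduced weight if it is almost radial.

Divide each facet of the cube into $\lceil n/h\rceil^{D-1}$ equal subcubes, and take the pyramids over them with apex $S$. There are $\asymp n^D/K$ pyramids, each of volume $\asymp K$. In each pyramid, sort the sensors by norm. Form two paths from $S$, one through the sensors of odd rank and one through those of even rank. (With a single path, very small gaps between consecutive norms would cost a logarithmic factor in the estimate below.)

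If $u$ and $v$ lie in one pyramid, their unit vectors $\hat u$ and $\hat v$ differ by at most $Ch/n$. Hence

$$|u-v|^2=(|v|-|u|)^2+|u||v|\,|\hat u-\hat v|^2\le(|v|-|u|)^2+Ch^2.$$

For $|u|<|v|$, this gives

$$\bar w(u,v)\le\frac{Ch^2}{|v|-|u|}.\tag{7}$$

The norms of the sensors in one pyramid form a Poisson process of intensity at most $\mu=Ch^{D-1}$. Let $G(s)$ be the distance from $s$ to the second norm larger than $s$, with $G(s)=\infty$ if there is none. Then $\Pr(G(s)\le x)\le(\mu x)^2$, and so $\mathbb E[G(s)^{-3/2}]\le4\mu^{3/2}$.

Let $M$ be the number of sensors in the pyramid, and let $W$ be the total reduced weight of its two paths. Links from $S$ have zero reduced weight, so (7) gives $W\le Ch^2\sum_v1/G(|v|)$. By the Mecke formula [13, Ch. 4], Hölder's inequality, (6), and $K\ge1$,

$$\mathbb EW\le Ch^2K\mu\le Cn\tau^\alpha,$$

$$\mathbb E[MW]\le Ch^2K\,\|M+1\|_3\,\sup_s\|1/G(s)\|_{3/2}\le CKn\tau^\alpha.$$

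The pyramid contributes at most $MW$ to $\mathrm{Reg}(T)$ and at most $2\sqrt D\,n+W$ to $\Lambda(T)$. Summing over the pyramids,

$$\mathbb E[\mathrm{Reg}(T)+\kappa\Lambda(T)]\le Cn^{D+1}(\tau^\alpha+\kappa/K)=2Cn^{D+1}\tau^\alpha.$$

Markov's inequality completes the proof. ∎

### D. Lower Bound

*Lemma 7:* Let $1/\Delta\le\kappa\le\Delta$, and let $n$ be large. With probability at least $1-\epsilon$, there is a set $U$ of at least $cn^D$ sensors, all of norm at least $n/2$, with the following property. In every spanning tree, a sensor with at least $k\ge C_0K$ proper ancestors in $U$ has regret at least $c(k/K)\Delta\tau^\alpha$. Here $C_0$ is a constant.

*Proof for $\nu\ne1$:* Let $U$ consist of the isolated sensors in Lemma 5(a). By Lemma 4, the two path links at each ancestor in $U$ have total reduced weight at least $c$. Each link is counted at most twice, so the regret is at least $ck/2$. This is the claim, because $K=\Delta\tau^{1/2}$.

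*Proof for $\nu=1$:* Let $\beta\in(0,1/4]$ be a constant, and put

$$s=\beta h^{1-D}=\beta n/K,\qquad b=\beta h^{D+1}.$$

Then $b\le s\le n/4$. Let $U$ consist of the sensors $v$ with $|v|\ge n/2$ for which no other node $u$ satisfies both $|u-v|\le s$ and $\bar w(u,v)\le b$. The sink never satisfies the first condition.

Suppose that a point $u$ satisfies both. Write $y=v-u$, and let $y_\perp$ be its component orthogonal to $\hat v$. Since $|u|\ge u\cdot\hat v$, we have $|y|-y\cdot\hat v\le\bar w(u,v)\le b$. Therefore

$$|y_\perp|^2=(|y|-y\cdot\hat v)(|y|+y\cdot\hat v)\le2sb.$$

Such points $u$ occupy volume at most $Cs(sb)^{(D-1)/2}=C\beta^D$. By the Mecke formula, the expected number of sensors of norm at least $n/2$ that are outside $U$ is at most $C\beta^Dn^D$. With probability tending to one, at least $n^D$ sensors have such a norm. For small enough $\beta$, Markov's inequality gives $|U|\ge n^D/2$ with probability at least $1-\epsilon$.

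Now consider the links from $k$ ancestors in $U$ to their parents. If at least half have reduced weight above $b$, the regret is at least $kb/2$. Otherwise, at least half are longer than $s$. For $k\ge(4\sqrt D/\beta)K$, the regret is then at least

$$ks/2-\sqrt D\,n\ge ks/4\ge kb/4.$$

By (6), $kb=\beta(k/K)\,n\tau^\alpha$. ∎

*Proof of Theorem 4:* Apply Lemmas 5–7 with $\epsilon/3$ in place of $\epsilon$. Lemma 5(b) gives $t\asymp\tau$. For $\tau>1$, part (a) then follows from Theorem 2, applied to the metric $w$ if $\nu<1$.

Let $\tau\le1$. Lemma 6 gives $\Pi\le C\tau^\alpha$. Apply Lemma 3 to an optimal tree $T$, with the set $U$ of Lemma 7 and

$$\Delta_0=c_0\Delta,\qquad k=\lceil C_1K\rceil,\qquad g=c(k/K)\Delta\tau^\alpha,$$

where $C_1\ge C_0$ is a constant. Since $K\ge1$ and $\kappa/K=\tau^\alpha$, its second inequality gives $\Pi\ge c\tau^\alpha$. This proves (a).

By Lemma 6, $\mathrm{Reg}(T)+\kappa c_0\Delta L\le Cn^D\Delta\tau^\alpha$. Hence $L\le Cn^D/K$. The same bound gives $\mathrm{Reg}(T)/g\le|U|/2$ if $C_1$ is large enough. The first inequality of Lemma 3 then yields $L\ge|U|/(2k)\ge cn^D/K$. ∎

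## VI. CONCLUSIONS

In the two-rate model with power-law weights, the price of explicit communication vanishes exactly when $(R-r)c_{MST}$ is negligible compared with $r\,c_{SPT}$. In terms of their ratio, the worst-case exponent is $1/(1+\nu)$ for $\nu\ge1$. For the Poisson networks of Theorem 4, the exponent is $1/2$, except at $\nu=1$, where almost radial paths improve it to $2D/(3D-1)$.

Our algorithms are centralized and assume that every link is available. We have determined orders of magnitude only, and the existence of limiting constants in Theorem 4 remains open.

## APPENDIX A
## PROOF OF THEOREM 3

The assumption on $\rho$ means that $\kappa\ge1$.

For $\nu=1$, we use a circular version of the arc example in [7, Sec. III-A]. Place $N$ sensors evenly on the unit circle about $S$. Then $c_{SPT}=N$ and $t\asymp\kappa/N$. Every link between sensors has reduced weight at least $4/N$. Lemma 3 with $U=V$, $\Delta_0=1$, $k=\lceil\sqrt{\kappa N}\rceil$, and $g=4k/N$ gives $\Pi\ge\frac12\sqrt{\kappa/N}$.

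For $\nu>1$, take a large integer $\ell$, and put $m=\lceil\ell^\nu\rceil$ and $q=\lceil\kappa\ell\rceil$. Let $S=(0,0)$. Place one *line sensor* at $(i,0)$ for each $1\le i\le3m\ell$, and a *cluster* of $q$ sensors at $(j\ell,1)$ for each $1\le j\le3m$. Both $\Pi$ and $t$ are continuous in the positions, so coincident sensors can be separated afterward.

Let $x(v)$ be the abscissa of $v$. Abscissas are integers, so $w(u,v)\ge|x(v)-x(u)|$. It follows that $x(v)\le d(v)\le x(v)+1$. Since $q\ge\ell$,

$$c_{SPT}\asymp qm^2\ell,\qquad c_{MST}\asymp m\ell,\qquad t\asymp\ell^{-1-\nu}.$$

It therefore suffices to show that every spanning tree has $\mathrm{Reg}(T)+\kappa\Lambda(T)\ge cqm^2$.

For a link from a parent $u$ to a child $v$, call $\xi=x(v)-x(u)$ its *advance* and $w(u,v)-\xi\ge0$ its *overhead*. The regret of a sensor is at least the total overhead on its root path, minus $1$. We use two bounds:

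- If $|\xi|\ge2$, the overhead is at least $(1-2^{1-\nu})|\xi|^\nu$.
- If $\xi=1$ and the link is not of the form $(i-1,0)\to(i,0)$, the overhead is $2^{\nu/2}-1$.

Call cluster $j$ *intact* if every line sensor $(i,0)$ with $|i-j\ell|<\ell/2$ has parent $(i-1,0)$. Consider the $m$ middle clusters, those with $m<j\le2m$.

*Case 1: At least half of the middle clusters are not intact.* Then the link $(i-1,0)\to(i,0)$ is missing for at least $m/2$ distinct values $i<(2m+1)\ell$. The root path of a sensor in one of the last $m$ clusters crosses each of these intervals $[i-1,i]$ from left to right by some other link. A link of this kind with advance $\xi$ crosses at most $\xi$ of the intervals and has overhead at least $c\xi$. Thus each of these $qm$ sensors has regret at least $cm-1$. For large $\ell$, this gives $\mathrm{Reg}(T)\ge cqm^2$.

*Case 2: At least half of the middle clusters are intact.* Let $U$ be the union of these intact clusters, so that $|U|\ge qm/2$. A member of $U$ with $q$ proper ancestors in $U$ has an ancestor in another intact cluster, and its root path must leave that cluster. The link by which it leaves cannot end at a line sensor within horizontal distance less than $\ell/2$, since those sensors have their parents on the line. That link therefore has $|\xi|\ge\ell/2$, and for large $\ell$ the regret is at least $cm$.

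Apply Lemma 3 with $k=q$, $g=cm$, and $\Delta_0=m\ell$. Since $q\le2\kappa\ell$, it gives

$$\mathrm{Reg}(T)+\kappa\Lambda(T)\ge\frac{qm}{2}\min\Big\{cm,\frac m2\Big\},$$

as required. ∎

## APPENDIX B
## PROOF OF LEMMA 5

*Part (a).* The count of isolated sensors follows from the law of large numbers for the independent cells. For $\nu\le1$, we have $d(v)=|v|^\nu$.

For $\nu>1$, linear growth of $d$ is known from [11]; we include a short proof of the bound we need. Choose $\theta$ so large that $\int_{\mathbb R^D}e^{|y|-\theta|y|^\nu}dy\le1/2$. Sum the quantity

$$\exp(\text{Euclidean length}-\theta\cdot\text{weight})$$

over all simple paths from $S$ with at least one link. By the multivariate Mecke formula, this sum has expectation at most $\sum_{k\ge1}2^{-k}=1$. A path of weight less than $n/(4\theta)$ to a sensor of norm at least $n/2$ would contribute at least $e^{n/4}$. Such a path therefore exists with probability at most $e^{-n/4}$.

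*Part (c).* List the cells in a snake order, so that consecutive cells share a face. List the sensors cell by cell, with the isolated sensor last in each good cell. Cut the list of cells after every good cell, and call the pieces *runs*. If $v_j$ lies in a run of $m$ cells, put $\lambda_j=(m+\sqrt D)^\nu$.

Suppose that $i<j$ and no isolated sensor lies strictly between $v_i$ and $v_j$. Then $v_i$ lies in the run of $v_j$ or in the cell just before it. Thus $w(v_i,v_j)\le\lambda_j$.

The length of the run that contains a given cell has an exponential tail, uniformly in $n$. By the Cauchy–Schwarz inequality, each cell contributes at most $C$ to $\mathbb E\sum_j\lambda_j$. Markov's inequality gives (c).

*Part (b).* The lower bound on $c_{SPT}$ follows from (a). So does the lower bound on $c_{MST}$, since the link from an isolated sensor to its parent weighs at least $8^{-\nu}$.

For the upper bounds, it suffices to bound expectations and apply Markov's inequality. We have $c_{MST}\le\sum_j\lambda_j+\min_vw(S,v)$, and the last term has bounded expectation. Hence $\mathbb Ec_{MST}\le Cn^D$. For $\nu\le1$, the bound $\mathbb Ec_{SPT}\le Cn^D\Delta$ is immediate.

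For $\nu>1$, fix a target cell. Choose a sequence of at most $Dn$ distinct cells, consecutive ones sharing a face, from a cell that touches $S$ to the target. Any sensor in the target can be reached from $S$ through one sensor of each nonempty earlier cell. A link that skips $j$ empty cells weighs at most $(j+1+\sqrt D)^\nu$, and $j$ given cells are empty with probability $e^{-j}$. The resulting bound on $d(v)$ has expectation at most $Cn$ and is independent of the contents of the target cell. Summing over the cells gives $\mathbb Ec_{SPT}\le Cn^{D+1}$. ∎

## REFERENCES

[1] T. Andreae and H.-J. Bandelt, "Performance guarantees for approximation algorithms depending on parametrized triangle inequalities," *SIAM J. Discrete Math.*, vol. 8, no. 1, pp. 1–16, 1995.

[2] B. Awerbuch, A. Baratz, and D. Peleg, "Cost-sensitive analysis of communication protocols," in *Proc. ACM PODC*, 1990, pp. 177–187.

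[3] M. de Berg, F. van Nijnatten, R. Sitters, G. J. Woeginger, and A. Wolff, "The traveling salesman problem under squared Euclidean distances," in *Proc. STACS*, 2010, arXiv:1001.0236.

[4] Q. Berger and N. Torri, "Entropy-controlled last-passage percolation," arXiv:1805.11989, 2018.

[5] M. Blanchard, A. Jacquillat, and P. Jaillet, "Probabilistic bounds on the $k$-traveling salesman problem and the traveling repairman problem," arXiv:2211.11063, 2022.

[6] R. Cristescu, B. Beferull-Lozano, and M. Vetterli, "Networked Slepian–Wolf: Theory, algorithms, and scaling laws," *IEEE Trans. Inf. Theory*, vol. 51, no. 12, pp. 4057–4073, 2005.

[7] R. Cristescu, B. Beferull-Lozano, M. Vetterli, and R. Wattenhofer, "Network correlated data gathering with explicit communication: NP-completeness and algorithms," *IEEE/ACM Trans. Netw.*, vol. 14, no. 1, pp. 41–54, 2006.

[8] Z. Friggstad and C. Swamy, "Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing," in *Proc. ACM STOC*, 2014, arXiv:1311.6024.

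[9] D. R. Gaur, A. Mudgal, and R. R. Singh, "Routing vehicles to minimize fuel consumption," *Oper. Res. Lett.*, vol. 41, no. 6, 2013.

[10] M. Haimovich and A. H. G. Rinnooy Kan, "Bounds and heuristics for capacitated routing problems," *Math. Oper. Res.*, vol. 10, no. 4, pp. 527–542, 1985.

[11] C. D. Howard and C. M. Newman, "Euclidean models of first-passage percolation," *Probab. Theory Related Fields*, vol. 108, pp. 153–170, 1997.

[12] S. Khuller, B. Raghavachari, and N. Young, "Balancing minimum spanning and shortest path trees," in *Proc. ACM-SIAM SODA*, 1993, pp. 243–250.

[13] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge, U.K.: Cambridge Univ. Press, 2017.

[14] J. Li, A. Deshpande, and S. Khuller, "On computing compression trees for data collection in sensor networks," arXiv:0907.5442, 2009.

[15] J. Liu, M. Adler, D. Towsley, and C. Zhang, "On optimal communication cost for gathering correlated data through wireless sensor networks," in *Proc. ACM MobiCom*, 2006.

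[16] E. Perner, "Pairwise reconnection for cost-distance Steiner trees," arXiv:2611.09374, 2026.

[17] P. von Rickenbach and R. Wattenhofer, "Gathering correlated data in sensor networks," in *Proc. Joint Workshop on Foundations of Mobile Computing*, 2004.

[18] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. IT-19, no. 4, pp. 471–480, 1973.

[19] J. Zhao and M. Xiao, "Approximation algorithms for cumulative vehicle routing with stochastic demands," in *Proc. ISAAC*, 2024.
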